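# Minimax Active Ranking with Arbitrary Monotone Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside the discrete case, existing guarantees for active bipartite ranking under the ROC criterion require a Hölder smooth posterior probability, and are obtained by estimating it. A ranking, however, depends only on the level sets of the posterior. We assume only that the label is stochastically increasing in some member of a given class of scoring functions. The link is unknown and may be flat or discontinuous. For a general class, and for binary, ordinal or real labels, we bound the minimax sampling time from above and below by the entropy of chains of level sets. The bounds match up to logarithmic factors for smooth, monotone and quasi-concave scoring functions, and for smooth level boundaries. For β-Hölder scores in dimension $d$, bipartite ranking to accuracy $\epsilon$ takes $\epsilon^{-\max\{2,\,(d+2)/(\beta+1),\,(d-1)/\beta\}}$ queries. Ranking a continuous label at all thresholds at once takes $\epsilon^{-\max\{2,\,d/\beta\}}$. Classification, bipartite ranking and continuous ranking have the same passive rate, but can have three different active rates. For smooth boundaries with $\beta\le d-1$, we also determine the local minimax rate around every optimal ROC curve with posterior in $[1/4,3/4]$.

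## 1 Introduction

A lender screening applications, a clinic scheduling examinations and a search engine all act on the top of a list, and none knows in advance how far down it will go. They need a scoring function that performs well at every cut-off. In *bipartite ranking*, this means that its ROC curve should be uniformly close to that of the posterior $\eta(x)=\mathbb P(Y=1\mid X=x)$, see Clémençon and Vayatis (2009, 2010). Ordinal labels lead to *multipartite ranking* (Clémençon et al., 2013), and real labels to *continuous ranking* (Clémençon and Achab, 2017).

An active learner chooses the points at which labels are observed. Cheshire et al. (2023) studied active bipartite ranking when $\eta$ is constant on the cells of a known grid, and Cheshire and Clémençon (2026) treated Hölder smooth $\eta$. Both algorithms estimate $\eta$ to a locally chosen precision and sort the estimates. The latter paper leaves open the multipartite problem, and the continuous problem when no label threshold is fixed.

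Smoothness of $\eta$ is not a property of the ranking. If $\eta=g\circ f$ with $g$ nondecreasing, then $f$ is an optimal score however irregular $g$ is. We ask what it costs to learn a ranking when only the class of $f$ is known. This raises two further questions: does active sampling improve the minimax rate, and is ranking harder than classification?

**Our contributions.** We answer these questions in terms of one quantity, the joint entropy of $k$ level sets of a scoring function. Theorem 1 gives a problem dependent upper bound for bipartite ranking. Theorem 2 gives a lower bound for any number of labels, and Theorem 3 an upper bound of the same form. None requires a noise condition or any regularity of the link.

Theorem 4 shows that the bounds match for four standard classes, including in their dependence on the number of labels. For β-Hölder scores with a bounded density, the minimax sampling time is $\epsilon^{-e}$ up to logarithmic factors, with $e$ as follows.

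| Problem | Exponent $e$ | $d=6,\ \beta=2$ |
|---|---|---|
| Active classification (for comparison) | $\max\{2,\frac{d-1}{\beta}\}$ | $5/2$ |
| Active bipartite ranking | $\max\{2,\frac{d+2}{\beta+1},\frac{d-1}{\beta}\}$ | $8/3$ |
| Active continuous ranking | $\max\{2,\frac d\beta\}$ | $3$ |
| Any of the three, non-adaptive sampling | $\max\{2,1+\frac{d-1}{\beta}\}$ | $7/2$ |

Finally, Theorem 5 shows that our problem dependent bound is locally minimax for smooth level boundaries with $\beta\le d-1$.

## 2 Background and Preliminaries

**Notation.** The feature $X$ has a known law $\mu$ on an arbitrary space $\mathcal X$. The label takes values in $\{0,\dots,K\}$, or in $\mathbb R$ when $K=\infty$. For a threshold $y$ in $\{1,\dots,K\}$, respectively $\mathbb R$, let $\eta_y(x)=\mathbb P(Y\ge y\mid X=x)$ and $p_y=\int\eta_y\,d\mu$. We drop $y$ when it is fixed.

Throughout, $\epsilon,\delta\in(0,1/4]$ and $\mathbb D=\{1/2,1/4,\dots\}$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde O(B)$ means at most $cB\log^c(B/(\epsilon\delta))$. Constants are absolute, except in Section 4 and its proofs, where they may depend on $d,\beta,L$. They never depend on $K$. All functions, and all selections made by algorithms, are assumed measurable.

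**Ranking.** A *cut* of a scoring function $s:\mathcal X\to\mathbb R$ is a function $\phi=\mathbb 1\{s>u\}+b\,\mathbb 1\{s=u\}$ with $u\in[-\infty,\infty]$ and $b\in[0,1]$. Let $\phi_{s,q}$ be a cut of integral $q$. The *gain curves* are
$$\Gamma_y(s,q)=\int\eta_y\,\phi_{s,q}\,d\mu,\qquad \Gamma^*_y(q)=\Gamma_y(\eta_y,q).$$
The broken line ROC curve of $s$ for the label $\mathbb 1\{Y\ge y\}$ is the image of the gain curve under the linear map $(q,\Gamma)\mapsto\big(\frac{q-\Gamma}{1-p_y},\frac{\Gamma}{p_y}\big)$. We measure regret by
$$R(s)=\sup_{y,q}\,\{\Gamma^*_y(q)-\Gamma_y(s,q)\}.$$
At every threshold, the ROC curve of $s$ is then within $R(s)/(p_y\wedge(1-p_y))$ of the optimal one in each coordinate. For binary labels, the next lemma compares $R$ with the sup norm distance $d_\infty$ between ROC curves.

**Lemma 1.** *For $\phi:\mathcal X\to[0,1]$ of integral $q$ and $t\in\mathbb R$, let $E_t(\phi)=\int|\eta-t|\,|\phi-\mathbb 1\{\eta>t\}|\,d\mu$. Then*
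$$\Gamma^*(q)-\int\eta\phi\,d\mu\le E_t(\phi),$$
*with equality if $\mu(\eta>t)\le q\le\mu(\eta\ge t)$. If $K=1$, $p>0$ and $\sup\eta<1$, then*
$$\frac{R(s)}{p}\le d_\infty(s,\eta)\le\frac{R(s)}{p\,(1-\sup\eta)}.$$

The binary problems in our lower bounds have $1/8\le\eta\le7/8$. Our bipartite rates therefore also hold for $d_\infty$ over such posteriors.

**The active learning setting.** At each step the learner picks $x\in\mathcal X$, possibly a point already queried, and receives an independent draw of $Y$ given $X=x$. It stops after $T$ queries and outputs a scoring function $\hat s$.

**Assumption on the posterior.** The learner knows a class $\mathcal S$ of scoring functions.

**Assumption 1.** *There is $f\in\mathcal S$ such that, for every $y$, $\eta_y=g_y\circ f$ for some nondecreasing $g_y:\mathbb R\to[0,1]$.*

In words, $\mathcal S$ contains a score that is optimal at every threshold. We write $\mathcal B_K$ for the set of such problems.

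**Policies and fixed confidence regime.** A policy is PAC$(\epsilon,\delta)$ on a set of problems if $\mathbb P(R(\hat s)\le\epsilon)\ge1-\delta$ on each of them. The minimax sampling time $N_K(\epsilon,\delta)$ is the infimum of $\sup_{\mathcal B_K}\mathbb E[T]$ over policies that are PAC$(\epsilon,\delta)$ on $\mathcal B_K$.

**Problem complexity.** The *level sets* of $f$ are the sets $\{f>u\}$ and $\{f\ge u\}$, for $u\in[-\infty,\infty]$. An *$r$-bracket* is a pair $G^-\subset G^+$ with $\mu(G^+\setminus G^-)\le r$. It contains $G$ if $G^-\subset G\subset G^+$.

A *$(k,r)$-cover* is a family of $k$-tuples of $r$-brackets such that any $k$ level sets of *one* function in $\mathcal S$ are contained, coordinate by coordinate, in some tuple. Let $\mathcal N(k,r)$ be the smallest size of a cover, assumed finite, and put
$$\mathcal H(k,r)=k+\log\mathcal N(k,r),\qquad \mathcal H(0,r)=0.$$
Non-integer $k$ is rounded up. The function $\mathcal H$ is nonincreasing in $r$, and nondecreasing and subadditive in $k$. Our worst case complexity is
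$$C_K(\epsilon)=\sup_{\epsilon\le r\le1}\Big(\frac r\epsilon\Big)^2\,\mathcal H\Big(\frac{Kr}{\epsilon}\wedge\frac1r,\ r\Big).\tag{1}$$

To read (1), suppose a link has a step of height $\Delta$. The corresponding level set must be located up to mass $r=\epsilon/\Delta$, and each bit of information about it costs $\Delta^{-2}=(r/\epsilon)^2$ queries. The $K$ links have room for $K/\Delta=Kr/\epsilon$ such steps, of which at most about $1/r$ are distinct at resolution $r$.

For binary labels we also use a problem dependent complexity. Let
$$k_\eta(w,\tau)=\#\{t\in w\mathbb Z:\ \mu(|\eta-t|\le w)>\tau\},$$
$$C_\eta(\epsilon)=\sup_{w\in\mathbb D,\ \epsilon/w\le\tau\le1}\ \frac{\tau}{\epsilon w}\,\mathcal H\big(k_\eta(w,\tau),\tau\big).$$
It depends on $\eta$ only through the law of $\eta(X)$, that is, through $p$ and the optimal ROC curve.

### 2.1 Related literature

**Comparison to the passive setting.** Clémençon and Vayatis (2010) treat ranking as a nested family of level set problems, and we adopt this view. Bracketing conditions on one level set are standard since Mammen and Tsybakov (1999). In our examples, the entropy of one level set determines the passive ranking rate but not the active one. Classes (a) and (b) of Section 4 have the same single set exponent and can have different active rates.

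**Comparison to active classification.** Castro and Nowak (2008) and Locatelli et al. (2018) learn one smooth boundary by line searches, under a pointwise noise condition. The bounds of Hanneke (2011) for general classes involve a disagreement coefficient. Hanneke and Yang (2015) give distribution-free minimax bounds for VC classes. These works concern a single level set.

We borrow several tools. Halving is as in Littlestone (1988), and the search for counterexamples by sampling is due to Angluin (1988). Repeated queries are used by Kääriäinen (2006) and Hanneke and Yang (2015). Zhang and Chaudhuri (2014) sample where a predictor abstains. Our merging of cells recalls the branching programs of Mansour and McAllester (2002).

**Novelty of our results in comparison to Cheshire and Clémençon (2026).** This is the closest work. Up to normalisation, its gap at $x$ is the width $w$ at which $w\,\mu(|\eta-\eta(x)|\le w)$ reaches $\epsilon$. Our elimination rule and the count $k_\eta$ are built on that idea.

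Their algorithm transfers an estimate of $\eta$ from a point to its neighbours, which is invalid under Assumption 1. Their lower bound is stated for $d=1$, and their continuous labels are cut at one known threshold. Our results cover general classes, higher dimensions and all thresholds simultaneously. We do not claim to improve their bound when the posterior itself is known to be smooth.

## 3 Main Theoretical Results

Set $\epsilon_0=\epsilon/(c_0\log(1/\epsilon))$ and $\epsilon'=\epsilon_0/24$. Here $c_0$ is an absolute constant, large enough that $336\,\epsilon_0\log_2(1/\epsilon_0)\le\epsilon$.

### 3.1 The `split-rank` algorithm

We first describe a subroutine that learns many level sets together. A *task* is a triple $a=(y_a,t_a,D_a)$, consisting of a label threshold, a level and a region. Given a margin $\Delta$, the *error set* of $G\subset\mathcal X$ for task $a$ is
$$\{x\in D_a\cap G:\ \eta_{y_a}(x)\le t_a-\Delta\}\ \cup\ \{x\in D_a\setminus G:\ \eta_{y_a}(x)\ge t_a+\Delta\}.$$

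A bracket votes 1 on $G^-$, votes 0 outside $G^+$, and abstains in between. Let $V$ be a family of tuples of brackets, with coordinates indexed by tasks. We set $\mathrm{vote}_a(x)=*$ if at least half of the tuples abstain at $x$ in coordinate $a$. Otherwise $\mathrm{vote}_a(x)$ is the majority among the votes cast, with ties broken towards 1.

**Algorithm 1: `peel`.** *Input:* margin $\Delta\le1$, tolerance $r\le1$, confidence $\delta$, a finite set of tasks.

1. Set $J=\lceil\log_2(2/r)\rceil$ and $i=0$. For each task set $U_a=D_a$ and $\hat G_a=\emptyset$.
2. For each stage $\tau=2^{-2},2^{-3},\dots,2^{-J-1}$, let $A_\tau=\{a:\mu(U_a)>2\tau\}$ and let $V$ be a smallest $(|A_\tau|,\tau)$-cover. Treat each $a\in A_\tau$ in turn, *without resetting $V$*:
   - **Trial.** Increase $i$ by one. Draw $m_i=\lceil(8J\tau/r)\log(4i^2/\delta)\rceil$ points from $\mu(\cdot\mid U_a)$. Query each $\lceil2\Delta^{-2}\log(8i^2m_i/\delta)\rceil$ times, and let $\hat\eta(x)$ be the frequency of $\{Y\ge y_a\}$ at $x$.
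   - **Update.** Call $x$ a *counterexample* if $\mathrm{vote}_a(x)=1$ and $\hat\eta(x)\le t_a-\Delta/2$, or if $\mathrm{vote}_a(x)=0$ and $\hat\eta(x)\ge t_a+\Delta/2$. If there is one, take the first and delete from $V$ every tuple that cast the majority vote there. Declare failure if $V$ is empty, and otherwise run a new trial.
   - **Acceptance.** If there is no counterexample, add $U_a\cap\{\mathrm{vote}_a=1\}$ to $\hat G_a$ and replace $U_a$ by $U_a\cap\{\mathrm{vote}_a=*\}$.
3. *Output* the sets $\hat G_a$.

If `peel` fails, the calling algorithm stops and outputs an arbitrary score. The main algorithm builds its score one signed binary digit at a time.

**Algorithm 2: `split-rank`.** *Input:* $\epsilon,\delta$. Initialise $\hat s\equiv1/2$ and the active set $S=\mathcal X$. For each round $w=1/2,1/4,\dots$:

1. Set $r=\epsilon_0/w$, and form the cells $D_t=\{x\in S:\hat s(x)=t\}$ for $t\in w\mathbb Z$.
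2. **Elimination rule.** Remove from $S$ every cell with $\mu(D_t)\le8r$. If $S$ is empty, *output* $\hat s$.
3. Run `peel` with margin $w/4$, tolerance $r$ and confidence $\delta w$, on the tasks $(1,t\pm w/4,D_t)$ of all remaining cells. Call the outputs $\hat G_t^\pm$.
4. For $x$ in a remaining cell $D_t$, set $\hat s(x)=t+w/2$ if $x\in\hat G_t^+$. Set $\hat s(x)=t-w/2$ if $x\notin\hat G_t^+\cup\hat G_t^-$. Otherwise leave $\hat s(x)=t$.

### 3.2 Theoretical guarantees for `split-rank`

**Theorem 1.** *The algorithm `split-rank` is PAC$(\epsilon,\delta)$ on $\mathcal B_1$. Its sampling time is always $\tilde O(C_1(\epsilon'))$, and is $\tilde O(C_\eta(\epsilon'))$ with probability at least $1-\delta$.*

### 3.3 Sketch proof of Theorem 1

**Proving `split-rank` is PAC$(\epsilon,\delta)$.** At round $w$, the algorithm tries to keep $\hat s(x)$ within $w$ of $\eta(x)$. Each cell loses a mass of order $\epsilon_0/w$ through errors or elimination. A point lost at round $w$ affects only cuts within $w$ of its cell, and costs at most $2w$ there. Each round therefore contributes $O(\epsilon_0)$ to the regret of any one cut, however many cells there are. The full proof is in Appendix A.

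**Upper bounding the sampling time.** Each counterexample deletes more than a quarter of $V$. Since $V$ is shared, the number of counterexamples over all tasks is governed by their joint entropy, which can be far smaller than the sum of their entropies. At stage $\tau$ the undecided region has mass at most $4\tau$, so a trial needs only about $\tau/r$ points. Fine stages thus have many cheap trials, and coarse stages have few expensive ones. The full proof is in Appendix B.

### 3.4 Lower bound

A *$(k,r)$-packing* is a finite family of chains $G_1^\omega\supset\dots\supset G_k^\omega$, $\omega\in\Omega$, each made of level sets of one function in $\mathcal S$. For $\omega\ne\omega'$ we require that:

- $\mu(G_j^\omega)=\mu(G_j^{\omega'})$ for every $j$;
- the sets $G_j^\omega\triangle G_j^{\omega'}$, $j\le k$, are disjoint;
- one of these sets has mass at least $r$.

**Theorem 2.** *Let $1\le K\le\infty$, $r\ge40\epsilon$ and $k\le Kr/(40\epsilon)$. For every $(k,r)$-packing with $|\Omega|\ge4$,*
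$$N_K(\epsilon,\delta)\gtrsim\Big(\frac r\epsilon\Big)^2\log|\Omega|.$$

This is (1) with packings in place of covers. The proof, in Appendix D, uses ordinal probit models with staircase links.

### 3.5 Multipartite and continuous label setting

Running `split-rank` at each threshold would be wasteful, and would produce incompatible rankings. We use instead that all the sets $\{\eta_y>t\}$ belong to one chain, so that their masses determine which contains which.

**Algorithm 3: `multi-rank`.** *Input:* $\epsilon,\delta$. For each $\Delta\in\mathbb D$ with $\Delta\ge\epsilon_0$, set $r=\epsilon_0/\Delta$ and proceed as follows.

1. Draw $n=\lceil r^{-2}\log(8/(\delta\Delta))\rceil$ points from $\mu$, and query each $\lceil\Delta^{-2}\log(8n/(\delta\Delta))\rceil$ times. Let $\hat q(y,t)$ be the fraction of points at which the frequency of $\{Y\ge y\}$ exceeds $t$.
2. Group the pairs $(y,t)$ with $t\in\Delta\mathbb Z\cap[0,1]$ by the value of $\lfloor\hat q(y,t+2\Delta)/r\rfloor$. In each group choose a representative minimising $\hat q(y,t-2\Delta)$.
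3. Run `peel` on the representatives, with region $\mathcal X$, margin $\Delta$, tolerance $r$ and confidence $\delta\Delta/2$. Let $\hat G_{y,t,\Delta}$ be the set returned for the representative of $(y,t)$.

Finally, choose a problem in $\mathcal B_K$ whose posteriors satisfy, for all these $y,t,\Delta$,
$$\mu\big(\{\eta_y>t+3\Delta\}\setminus\hat G_{y,t,\Delta}\big)\le\frac{4\epsilon_0}\Delta,\qquad \mu\big(\hat G_{y,t,\Delta}\setminus\{\eta_y>t-3\Delta\}\big)\le\frac{4\epsilon_0}\Delta.\tag{2}$$
*Output* its scoring function from Assumption 1, or an arbitrary score if there is no such problem.

**Theorem 3.** *For every $1\le K\le\infty$, `multi-rank` is PAC$(\epsilon,\delta)$ on $\mathcal B_K$, and its sampling time is always $\tilde O(C_K(\epsilon'))$.*

The guarantee is uniform in the label threshold, so it also holds under any prior on that threshold. The proof is in Appendix C.

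## 4 Minimax Rates for Standard Classes

Let $\mu$ be uniform on $[0,1]^d$ with $d\ge2$, and write $x=(z,x_d)$. The Hölder ball $\Sigma(\beta,L)$ consists of the functions whose derivatives of orders $0$ to $l=\lceil\beta\rceil-1$ are bounded by $L$, those of order $l$ being $(\beta-l)$-Hölder with constant $L$. We take $L$ larger than a constant depending on $d$ and $\beta$.

| Class $\mathcal S$ | Condition on $f$ | $\rho$ | $\theta$ |
|---|---|---|---|
| (a) Smooth scores, $\beta\ge1$ | $f\in\Sigma(\beta,L)$, and $f(X)$ has a density bounded by $L$ | $\frac{d-1}\beta$ | $\frac1\beta$ |
| (b) Smooth boundaries, $\beta>0$ | each level set lies between $\{x_d>\psi(z)\}$ and $\{x_d\ge\psi(z)\}$ for some $\psi\in\Sigma(\beta,L)$ | $\frac{d-1}\beta$ | $1$ |
| (c) Monotone scores | nondecreasing in each coordinate | $d-1$ | $1$ |
| (d) Quasi-concave scores | all level sets are convex | $\frac{d-1}2$ | $1$ |

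Up to logarithms, one level set has entropy $r^{-\rho}$, and about $r^{-\theta}$ level sets can vary independently at resolution $r$.

**Theorem 4.** *For each of the classes (a)–(d), all sufficiently small $\epsilon$ and every $1\le K\le\infty$,*
$$\Lambda_K(\epsilon)\lesssim N_K(\epsilon,\delta)\le\tilde O(\Lambda_K(\epsilon)),$$
*where, with $\bar K=K\wedge\epsilon^{-\theta}$,*
$$\Lambda_K(\epsilon)=\max\Big\{\epsilon^{-2},\ \ \epsilon^{-2}\big(\bar K/\epsilon\big)^{\frac{\rho+\theta-2}{1+\theta}},\ \ \bar K\epsilon^{-\rho}\Big\}.$$
*In particular, the exponent of $1/\epsilon$ is $\max\{2,\frac{\rho+3\theta}{1+\theta},\rho\}$ for bipartite ranking, and $\max\{2,\rho+\theta\}$ for continuous ranking.*

The three terms come from an almost flat link, a staircase with many small steps, and a link whose jumps have constant height. The next proposition supplies two points of comparison.

**Proposition 1.** *For classes (a)–(d), the following hold up to logarithmic factors.*

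1. *Active classification on $\mathcal B_1$ to excess risk $\epsilon$ takes $\epsilon^{-\max\{2,\rho\}}$ queries.*
2. *If all query points are chosen before any label is seen, then classification, and ranking for any $K$, take $\epsilon^{-\max\{2,\rho+1\}}$ queries.*

The exponents $2$ and $\rho$ in the first item are the extreme cases of the rate of Castro and Nowak (2008). Comparing with Theorem 4 answers both questions of the introduction for these classes. Active sampling improves the minimax exponent of bipartite ranking exactly when $\rho>1$. Active bipartite ranking has a larger exponent than active classification exactly when $2-\theta<\rho<3$.

Our last result concerns individual ROC curves. Let
$$\Lambda_\eta(\epsilon)=\max_{w\in\mathbb D}\ k_\eta(w,\epsilon/w)\,w^{-2}\,(w/\epsilon)^{\rho}.$$

**Theorem 5.** *Consider class (b) with $\beta\le d-1$. There is a constant $c_1$ such that the following holds for all sufficiently small $\epsilon$ and every problem in $\mathcal B_1$ with $1/4\le\eta\le3/4$. Let $\mathcal B(\eta,\epsilon)$ consist of the problems in $\mathcal B_1$ with the same $p$ whose optimal gain curve is uniformly within $c_1\epsilon$ of that of $\eta$.*

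1. *Every policy that is PAC$(\epsilon,\delta)$ on $\mathcal B(\eta,\epsilon)$ has $\mathbb E[T]\gtrsim\Lambda_\eta(\epsilon)$ on one of these problems.*
2. *On each of them, `split-rank` has $T\le\tilde O(\Lambda_\eta(\epsilon))$ with probability at least $1-\delta$.*

For example, $\Lambda_\eta(\epsilon)\asymp\epsilon^{-\max\{2,\rho\}}$ for a fixed $\eta$ with finitely many values. If $\eta(X)$ is uniform on an interval, it is of order $\epsilon^{-\max\{(3+\rho)/2,\,\rho\}}$.

## 5 Discussion and Perspectives

**Sharpness.** Theorems 2 and 3 hold for general classes, but match only when packings and covers have comparable entropy. We have not optimised logarithmic factors, including the dependence on $\delta$. The local minimax rate for class (a) remains open. There, a large jump of the link can help to locate neighbouring level sets, an effect that $C_\eta$ does not describe.

**Computation and misspecification.** The algorithms enumerate covers, so they settle the number of labels and are not computationally efficient. They also rely on Assumption 1 and on repeated queries. Efficient versions, and rates against the best member of a misspecified class, are natural next questions.

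## A Proof that `split-rank` is PAC$(\epsilon,\delta)$

*Proof of Lemma 1.* Put $\Psi(t)=\int(\eta-t)_+\,d\mu$, so that $E_t(\phi)=\Psi(t)-\int(\eta-t)\phi\,d\mu$. We have
$$\Gamma^*(q)=\int(\eta-t)\phi_{\eta,q}\,d\mu+tq\le\Psi(t)+tq,\tag{3}$$
with equality when $\mu(\eta>t)\le q\le\mu(\eta\ge t)$. This proves the first claim.

Now let $\phi=\phi_{s,q}$, and choose $t\in[0,\sup\eta]$ giving equality. If $\phi'$ has the same false positive rate as $\phi$, the identity $\eta-t=(1-t)\eta-t(1-\eta)$ gives
$$(1-t)\int\eta(\phi'-\phi)\,d\mu=\int(\eta-t)(\phi'-\phi)\,d\mu\le E_t(\phi)\le R(s).$$
This is the upper bound on $d_\infty$. For the lower bound, $\phi_{\eta,q}$ has a false positive rate no larger than that of $\phi$, and a true positive rate larger by $(\Gamma^*(q)-\Gamma(s,q))/p$. ∎

**Lemma 2.** *Under Assumption 1, with probability at least $1-\delta$, `peel` does not fail and every $\hat G_a$ has an error set of mass at most $r$.*

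*Proof.* At stage $\tau$, each bracket abstains on mass at most $\tau$. By Markov's inequality, $\mu(\mathrm{vote}_a=*)\le2\tau$ for any nonempty $V$. By induction, $\mu(U_a)\le4\tau$ at the start of the stage and $\mu(U_a)\le2\tau$ at its end.

Condition on the history before trial $i$. Let $M_i$ be the set of $x\in U_a$ such that either $\mathrm{vote}_a(x)=1$ and $\eta_{y_a}(x)\le t_a-\Delta$, or $\mathrm{vote}_a(x)=0$ and $\eta_{y_a}(x)\ge t_a+\Delta$. Consider two events.

- Some estimate in the trial has error at least $\Delta/2$. By Hoeffding's inequality, this has probability at most $\delta/(4i^2)$.
- We have $\mu(M_i)>r/(2J)$ and the sample misses $M_i$. This has probability at most $\exp(-m_ir/(8J\tau))\le\delta/(4i^2)$.

Summing over $i$, with probability at least $1-\delta$ neither event ever occurs. Assume this.

The sets $\{\eta_{y_a}>t_a\}$ are level sets of $f$, so at the start of each stage some tuple of $V$ contains them all. At a counterexample, the majority vote differs from $\mathbb 1\{\eta_{y_a}>t_a\}$. That tuple is therefore never deleted, and `peel` does not fail.

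Every sampled point of $M_i$ is a counterexample. An accepted trial thus has $\mu(M_i)\le r/(2J)$, and each task has at most $J$ accepted trials. The region left undecided at the end has mass at most $2^{-J}\le r/2$. The error set has mass at most $r$ in total. ∎

**Lemma 3.** *The algorithm `split-rank` is PAC$(\epsilon,\delta)$ on $\mathcal B_1$.*

*Proof.* Let $\mathcal E$ be the event that every call to `peel` satisfies the conclusion of Lemma 2. Since $\sum_w\delta w\le\delta$, we have $\mathbb P(\mathcal E)\ge1-\delta$, and we work on $\mathcal E$. All cells are eliminated once $w\le8\epsilon_0$, so there are at most $\log_2(1/\epsilon_0)$ rounds.

Let $\hat s_w$ be the score at the start of round $w$. Say that $x$ is *tracked* at round $w$ if it is then active, and $|\eta(x)-\hat s_{w'}(x)|\le w'$ for all rounds $w'\ge w$. Every point is tracked at the first round.

Suppose that $x\in D_t$ is tracked at round $w$, its cell is not eliminated, and it lies in neither of the cell's two error sets.

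- If $x\in\hat G_t^+$, then $t<\eta(x)\le t+w$.
- If $x\notin\hat G_t^+\cup\hat G_t^-$, then $t-w\le\eta(x)<t$.
- Otherwise, $|\eta(x)-t|<w/2$.

In each case $x$ is tracked at the next round.

Let $Z_{w,t}$ be the set of points of $D_t$ tracked for the last time at round $w$. These sets partition $\mathcal X$, and
$$\mu(Z_{w,t})\le\begin{cases}8\epsilon_0/w&\text{if }D_t\text{ is eliminated},\\ 2\epsilon_0/w&\text{otherwise}.\end{cases}\tag{4}$$
From round $w$ onwards, the score moves by less than $w$ in total. On $Z_{w,t}$, both $\eta$ and the final $\hat s$ therefore lie in $[t-w,t+w]$.

Let $\phi$ be a cut of $\hat s$ at a level $u$, which we may take in $[0,1]$. The integrand of $E_u(\phi)$ vanishes unless $u$ lies between $\eta(x)$ and $\hat s(x)$. On $Z_{w,t}$, this forces $|u-t|\le w$ and $|\eta-u|\le2w$. At most three values of $t$ qualify in each round. Hence
$$E_u(\phi)\le\sum_w3\cdot\frac{8\epsilon_0}{w}\cdot2w\le48\,\epsilon_0\log_2(1/\epsilon_0)\le\epsilon/2,\tag{5}$$
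and Lemma 1 concludes. ∎

## B Proof of the sampling time for `split-rank`

**Lemma 4.** *The procedure `peel` always uses at most $cB\log^3\frac{2+B}{r\delta}$ queries, where*
$$B=\sum_\tau\frac{\tau}{r\Delta^2}\,\mathcal H(|A_\tau|,\tau)$$
*and the sum is over its stages. Every stage has $\tau>r/8$.*

*Proof.* The last statement follows from the definition of $J$. At a counterexample, more than half of $V$ votes, and at least half of those tuples are deleted. A nonempty stage thus has at most
$$|A_\tau|+1+\frac{\log\mathcal N(|A_\tau|,\tau)}{\log(4/3)}\le4\mathcal H(|A_\tau|,\tau)$$
trials. In particular $i\le32B$ throughout. Each trial at stage $\tau$ then costs at most $c\,\frac{\tau}{r\Delta^2}\log^3\frac{2+B}{r\delta}$ queries. ∎

*Proof of Theorem 1.* By Lemma 3, only the sampling time remains. By Lemma 4, stage $\tau$ of round $w$ costs, up to constant and logarithmic factors,
$$\frac{\tau}{\epsilon'w}\,\mathcal H(|A_\tau|,\tau),\qquad\text{where }w\tau\ge\epsilon'.\tag{6}$$
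There are $O(\log^2(1/\epsilon))$ pairs $(w,\tau)$.

There are at most $1/w\le\tau/\epsilon'$ nonempty cells, and at most $1/\tau$ of them have mass above $2\tau$. Hence $|A_\tau|\le2\big((\tau/\epsilon')\wedge(1/\tau)\big)$. Also $\tau/(\epsilon'w)\le(\tau/\epsilon')^2$. By subadditivity, (6) is at most $2C_1(\epsilon')$.

Now work on $\mathcal E$, and consider a cell $D_t$ at round $w$. Each of its untracked points lies in some $Z_{w',t'}$ with $w'\ge2w$ and $|t-t'|<w'$, whose cell was not eliminated. There are at most two such $t'$ for each $w'$. By (4), the untracked points of $D_t$ have mass at most
$$\sum_{w'\ge2w}\frac{4\epsilon_0}{w'}\le\frac{4\epsilon_0}{w}.$$
A cell that survives elimination has more than twice this mass, so $\mu(|\eta-t|\le w)\ge\mu(D_t)/2$. If one of its tasks is in $A_\tau$, the right side exceeds $\tau$. Thus $|A_\tau|\le2k_\eta(w,\tau)$, and (6) is at most $2C_\eta(\epsilon')$. ∎

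## C Proof of the extension to multipartite and continuous labels

**Lemma 5.** *For an integer $k$ and $u\in(0,1]$, we have $\mathcal H(k,3u)\le2\mathcal H(k\wedge u^{-1},u)+k\log(2e/u)$.*

*Proof.* This is clear if $k\le1/u$. Otherwise, split $[0,1]$ into $n=\lceil1/u\rceil$ intervals of length at most $u$, and group the $k$ nested sets by the interval containing their mass. Put $u$-brackets around the smallest and the largest set of each group. The lower end of the first and the upper end of the second form a $3u$-bracket containing the whole group. There are $n^k$ assignments of sets to groups, so $\mathcal N(k,3u)\le n^k\mathcal N(n,u)^2$. ∎

*Proof of Theorem 3.* We use the DKW inequality (Massart, 1990). It states that an empirical distribution function from $n$ independent draws has sup norm error above $v$ with probability at most $2e^{-2nv^2}$.

**Step 1: the true problem satisfies (2).** Let $q(y,t)=\mu(\eta_y>t)$. Apply DKW to the labels at each sampled point, and to the values of $f$ at these points. All the sets $\{\eta_y>t\}$ are level sets of $f$. Hence, with probability at least $1-\delta\Delta/2$,
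$$q(y,t+\Delta)-r\le\hat q(y,t)\le q(y,t-\Delta)+r\qquad\text{for all }y\text{ and all real }t.$$
With probability at least $1-\delta$, this and the conclusion of Lemma 2 hold at every scale. Assume so.

If $(y^*,t^*)$ represents $(y,t)$, then
$$q(y,t+3\Delta)\le\hat q(y,t+2\Delta)+r\le\hat q(y^*,t^*+2\Delta)+2r\le q(y^*,t^*+\Delta)+3r,$$
$$q(y^*,t^*-\Delta)\le\hat q(y^*,t^*-2\Delta)+r\le\hat q(y,t-2\Delta)+r\le q(y,t-3\Delta)+2r.$$
For two members $G,G'$ of a chain, $\mu(G\setminus G')=(\mu(G)-\mu(G'))_+$. Adding the error $r$ of `peel` gives (2).

**Step 2: any problem satisfying (2) ranks well.** Let $\eta'_y=g'_y\circ f'$ be the selected problem. We claim that, for $u\ge0$ and $v>0$,
$$\mu(\eta_y>u+v,\ \eta'_y\le u)\le112\,\epsilon_0/v,\tag{7}$$
and likewise with $\eta$ and $\eta'$ exchanged.

We may assume $u+v<1$ and $v>112\epsilon_0$. Take $\Delta\in\mathbb D\cap(v/14,v/7]$ and $t\in\Delta\mathbb Z\cap[u+3\Delta,u+4\Delta)$. The set in (7) is contained in
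$$\big(\{\eta_y>t+3\Delta\}\setminus\hat G_{y,t,\Delta}\big)\cup\big(\hat G_{y,t,\Delta}\setminus\{\eta'_y>t-3\Delta\}\big).$$
By (2) its mass is at most $8\epsilon_0/\Delta$, which proves the claim.

For any cut $\phi$ of $f'$ and any $y$, monotonicity of $g'_y$ gives $u\in[0,1]$ with $\mathbb 1\{\eta'_y>u\}\le\phi\le\mathbb 1\{\eta'_y\ge u\}$. Therefore
$$E_u(\phi)\le\int_0^1\Big[\mu(\eta_y>u+v,\ \eta'_y\le u)+\mu(\eta_y<u-v,\ \eta'_y\ge u)\Big]dv.$$
Apply (7) to the first term, and its exchanged version at $(u-v,v/2)$ to the second. The integrand is at most $1\wedge(336\epsilon_0/v)$, so the integral is at most $\epsilon$. Lemma 1 gives $R(f')\le\epsilon$.

**Step 3: sampling time.** Line 1 costs $\tilde O(r^{-2}\Delta^{-2})=\tilde O(\epsilon_0^{-2})$ at each scale, and $C_K(\epsilon')\ge\epsilon_0^{-2}$.

The number of representatives is $k\le2\big((1/r)\wedge(K/\Delta)\big)$. At stage $\tau$ of `peel`, apply Lemma 5 with $u=\tau/3$, noting that $1/\Delta\le u/\epsilon'$. This gives
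$$\frac{\tau}{r\Delta^2}\mathcal H(k,\tau)\lesssim\Big(\frac u{\epsilon'}\Big)^2\mathcal H\Big(\frac{Ku}{\epsilon'}\wedge\frac1u,\,u\Big)+\epsilon_0^{-2}\log\frac1{\epsilon'}.$$
Lemma 4 and a sum over scales and stages conclude. ∎

## D Proof of lower bound

Two problems are *separated* if there exist $y$, $t$ and $\gamma>0$ such that:

- the sets $G=\{\eta_y>t\}$ and $G'=\{\eta'_y>t\}$ have equal mass;
- both $|\eta_y-t|$ and $|\eta'_y-t|$ are at least $\gamma$ on $G\triangle G'$;
- $\gamma\,\mu(G\triangle G')>2\epsilon$.

**Lemma 6.** *Consider pairwise separated problems indexed by $\Omega$, with $|\Omega|\ge4$. Suppose their conditional label laws coincide outside a set $B$, and have pairwise Kullback–Leibler divergence at most $\kappa$ at every point. Then any policy that is PAC$(\epsilon,1/4)$ on them makes, on one of them, at least $\log|\Omega|/(4\kappa)$ expected queries in $B$.*

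*Proof.* For any $\phi$ with values in $[0,1]$, we have $|\phi-\mathbb 1_G|+|\phi-\mathbb 1_{G'}|=1$ on $G\triangle G'$. Thus $E_t(\phi)+E'_t(\phi)>2\epsilon$. Take $\phi=\phi_{s,\mu(G)}$. By the equality case of Lemma 1, no score $s$ has regret at most $\epsilon$ on two separated problems.

The success events $F_\omega$ are therefore disjoint. Fix $\omega_0$, and choose $\omega$ with $\mathbb P_{\omega_0}(F_\omega)\le1/|\Omega|$. Let $T_B$ be the number of queries in $B$, and let $\mathrm{kl}$ be the Bernoulli divergence. The chain rule and data processing, as in Lemma 1 of Kaufmann et al. (2016), give
$$\kappa\,\mathbb E_\omega[T_B]\ge\mathrm{kl}\big(\mathbb P_\omega(F_\omega),\mathbb P_{\omega_0}(F_\omega)\big)\ge\tfrac34\log|\Omega|-\log2\ge\tfrac14\log|\Omega|.\qquad∎$$

*Proof of Theorem 2.* Integer labels are a special case of real ones, so if $K=\infty$ we may replace it by $k$. Set $\Delta=40\epsilon/r$, so that $\Delta\le1$ and $k\Delta\le K$. Define
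$$a_\omega=\frac{K+1}2+\Delta\Big(\sum_{j\le k}\mathbb 1_{G_j^\omega}-\frac k2\Big)\in\Big[\frac12,K+\frac12\Big].$$
At $x$, let $Y$ be the number of $y\in\{1,\dots,K\}$ with $a_\omega(x)+W\ge y$, where $W$ is standard normal. Then $\eta_y=\Phi(a_\omega-y)$, with $\Phi$ the normal distribution function, and Assumption 1 holds.

The symmetric differences are disjoint, so $|a_\omega-a_{\omega'}|\le\Delta$. By data processing, we may take $\kappa=\Delta^2/2$.

Fix $j$, and put $b_j=\frac{K+1}2+\Delta(j-\frac k2)$. Then $a_\omega\ge b_j$ on $G_j^\omega$, and $a_\omega\le b_j-\Delta$ elsewhere. Choose $y\in\{1,\dots,K\}$ with $|b_j-y|\le1/2$. Let $t$ be the midpoint of $\Phi(b_j-y-\Delta)$ and $\Phi(b_j-y)$.

Since $\Phi'\ge1/8$ on $[-3/2,3/2]$, we have $\{\eta_y>t\}=G_j^\omega$ and $|\eta_y-t|\ge\Delta/16$ everywhere. As $\Delta r/16>2\epsilon$, the problems are pairwise separated. Lemma 6 concludes. ∎

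## E Proof of the minimax rates

**Lemma 7.** *For classes (a)–(d) and $1\le k\le1/r$,*
$$\mathcal H(k,r)\lesssim\big(k+(k\wedge r^{-\theta})\,r^{-\rho}\big)\log(e/r).$$

*Proof.* Under Lebesgue measure on the cube, the $r$-bracketing entropies of β-Hölder epigraphs, monotone sets and convex sets are $O(r^{-(d-1)/\beta})$, $O(r^{-(d-1)})$ and $O(r^{-(d-1)/2})$ respectively (Dudley, 1999, Sections 8.2–8.4). Subadditivity gives (b)–(d).

For (a), divide the cube into closed cubes of side $h=1/\lceil r^{-1/\beta}\rceil$. Consider level sets $G_1,\dots,G_k$ of $f$, at levels $u_j$ which we may take in $[-L-1,L+1]$. Call a cube *crossed* if $f$ takes some value $u_j$ on it.

As $f$ is Lipschitz, such a cube lies in $\{|f-u_j|\le ch\}$. This set has volume $O(h)$ by the density bound. The number of crossed cubes is thus at most some $M\lesssim(k\wedge h^{-1})h^{1-d}$.

The other cubes form at most $2dM+1$ components under face adjacency. On each component, the set $\{j:x\in G_j\}$ is constant by continuity. Once the order of the $G_j$ is known, this set is determined by its size. Record:

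- the order of the sets, and each $u_j$ to accuracy $r$;
- the crossed cubes, and the Taylor coefficients of $f$ at their centres to accuracy $r$;
- the size of $\{j:x\in G_j\}$ on each remaining component.

The logarithm of the number of records is $O((k+M)\log(e/r))$.

Suppose $(f,G_j)$ and $(f',G'_j)$ have the same record. Their sets agree on uncrossed cubes, and $|f-f'|\lesssim r$ on crossed cubes. Hence $G_j\triangle G'_j\subset B_j:=\{|f-u_j|\le cr\}$, and $\mu(B_j)\lesssim r$. One tuple of brackets $(G_j\setminus B_j,\ G_j\cup B_j)_j$ per record gives a $(k,O(r))$-cover. Rescaling $r$ by a constant concludes. ∎

**Bump functions.** Put $\beta=1$ for class (c) and $\beta=2$ for class (d), so that always $\rho=(d-1)/\beta$. Fix a nonzero smooth $\chi$, compactly supported in $(0,1)^{d-1}$, with $|\chi|\le1$ and $\int\chi=0$.

For an integer $1/h\ge16$, index the $M=h^{1-d}$ grid cubes of $[0,1]^{d-1}$ by their corners $hi$. For $\omega\in\{0,1\}^{k\times M}$, set
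$$b_{\omega,j}(z)=c_2h^\beta\sum_i\omega_{ji}\,\chi(z/h-i),$$
where $c_2\le1/16$ is a small constant. The derivatives of order $l$ are $O(c_2h^{\beta-l})$, so the β-Hölder norm is $O(c_2)$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\Omega$ of at least $2^{kM/8}$ words at mutual Hamming distance at least $kM/8$. For $\omega\ne\omega'$ in $\Omega$, some $j$ therefore satisfies
$$\|b_{\omega,j}-b_{\omega',j}\|_1\ge c_3h^\beta,\qquad c_3=c_2\|\chi\|_1/8.\tag{8}$$

**Lemma 8.** *For classes (a)–(d) and each integer $1\le k\le h^{-\beta\theta}$, there is a $(k,c_3h^\beta)$-packing indexed by $\Omega$.*

*Proof.* Define
$$f_0(x)=x_d+\frac1{12(d-1)}\sum_{i<d}\Big(2z_i-\frac{z_i^2}2\Big),\qquad \ell=\frac{h^{\beta\theta}}4,\qquad u_j=\frac38+\Big(j-\frac12\Big)\ell,$$
and let $G_j^\omega=\{f_0+b_{\omega,j}>u_j\}$.

The boundary of $G_j^\omega$ is a graph with $0<x_d<1$. It lies in the slab $\{|f_0-u_j|\le\ell/4\}$, and these slabs are disjoint. The mass of $G_j^\omega$ does not depend on $\omega$, because $\int\chi=0$. With (8), this gives nestedness and the three packing conditions.

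It remains to find a score in $\mathcal S$ with these level sets. For (b)–(d), take $\sum_j\mathbb 1_{G_j^\omega}$. The boundaries have bounded Hölder norm, which settles (b). For small $c_2$, the function $f_0+b_{\omega,j}$ is increasing in each coordinate when $\beta=1$, and concave when $\beta=2$. This settles (c) and (d).

For (a), let $\zeta$ be smooth, equal to 1 on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Take
$$f_\omega=f_0+\sum_jb_{\omega,j}\,\zeta\big((f_0-u_j)/\ell\big).$$
Here $\ell=h/4$ and the summands have disjoint supports. The derivatives of order $l$ of the sum are thus $O(c_2h^{\beta-l})$. Hence $f_\omega\in\Sigma(\beta,L)$, and $\partial_df_\omega\ge1/2$ for small $c_2$, since $\beta\ge1$.

It follows that $f_\omega(X)$ has density at most 2. Since $f_\omega$ increases in $x_d$ and equals $f_0+b_{\omega,j}$ on the $j$-th slab, we also have $\{f_\omega>u_j\}=G_j^\omega$. ∎

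*Proof of Theorem 4.* For $r\in[\epsilon,1]$, let
$$F(r)=(r/\epsilon)^2\,r^{-\rho}\,\big((Kr/\epsilon)\wedge r^{-\theta}\big).$$
Replacing $K$ by $\bar K$ does not change $F$. It is a power of $r$ on each side of $r_*=(\epsilon/\bar K)^{1/(1+\theta)}\in[\epsilon,1]$. Evaluating at $1$, $r_*$ and $\epsilon$ gives $\max F=\Lambda_K(\epsilon)$.

By Lemma 7, $C_K(\epsilon)\lesssim\Lambda_K(\epsilon)\log(1/\epsilon)$. Replacing $\epsilon$ by $\epsilon'$ changes $\Lambda_K$ by logarithmic factors only, so Theorem 3 gives the upper bound.

For the lower bound, let $r_0$ be a small constant and let $40\epsilon\le r\le r_0$. Take
$$1/h=\lfloor(c_3/r)^{1/\beta}\rfloor,\qquad k=\Big\lfloor\frac{Kr}{40\epsilon}\wedge h^{-\beta\theta}\Big\rfloor\ge1.$$
Lemma 8 and Theorem 2 give $N_K\gtrsim F(r)$. Restricting $r$ to $[40\epsilon,r_0]$ changes the maximum of $F$ by at most a constant factor. ∎

*Proof of Proposition 1.* A classifier $\phi$ has excess risk $2E_{1/2}(\phi)$.

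**Lower bounds.** Use Lemma 8 with $k=1$, and the problems from the proof of Theorem 2. When $K=1$, the separating level is $t=1/2$, so the proof of Lemma 6 applies to classifiers too. It gives the active bound $r^{2-\rho}\epsilon^{-2}$.

The problems coincide outside $B=\{|f_0-u_1|\le c_2h^\beta\}$, and the construction works for any $u_1\in[3/8,5/8]$. There are $\gtrsim1/r$ disjoint choices of $B$. A non-adaptive design of size $n$ has $O(nr)$ expected queries in one of them, and Lemma 6 gives $n\gtrsim r^{1-\rho}\epsilon^{-2}$. In both cases, take $r=40\epsilon$ and $r=r_0$.

**Active upper bound.** Run `split-rank`, also eliminating cells with $|t-1/2|>w$, and output $\mathbb 1\{\hat s>1/2\}$. These cells do not enter (5) when $u=1/2$, so the excess risk is at most $\epsilon$. Each round now has at most six tasks. By (6) and Lemma 7, the cost is $\tilde O(\epsilon^{-\max\{2,\rho\}})$.

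**Non-adaptive upper bound.** We use standard chaining. Draw $n$ independent pairs $(X,Y)$, with law $P$ and empirical law $P_n$. Consider the sets $G\times[y,\infty)$, where $G$ is a level set of a member of $\mathcal S$. By Lemma 7, they admit $2^{-i}$-brackets under $P$ of log-cardinality $O(2^{i\rho}(i+1))$.

Write each indicator as the telescoping sum of its lower brackets for $i\le I$, plus a remainder supported in the gap of the last bracket. The $i$-th increment is bounded by 1 and has second moment at most $3\cdot2^{-i}$. Put $\lambda_i=2^{i\rho}(i+1)+\log(I/\delta)$. Bernstein's inequality and a union bound over increments and gaps give, with probability at least $1-\delta$,
$$\sup|P_n-P|\lesssim2^{-I}+\sum_{i\le I}\Big(\sqrt{2^{-i}\lambda_i/n}+\lambda_i/n\Big).$$
Take $2^{-I}$ a small multiple of $\epsilon$. For some $n=\tilde O(\epsilon^{-\max\{2,\rho+1\}})$, the supremum is then at most $\epsilon/4$.

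Choose any problem in $\mathcal B_K$ whose joint law is within $\epsilon/4$ of $P_n$ on these sets. A cut is a convex combination of indicators of two level sets. The gain curves of any member of $\mathcal S$ under the chosen and true problems thus differ by at most $\epsilon/2$. Each problem has an optimal score in $\mathcal S$, so that of the chosen problem has regret at most $\epsilon$. By the same comparison, its Bayes classifier has excess risk at most $2\epsilon$. ∎

## F Proof of the local minimax rate

By (3) and its equality case,
$$\Gamma^*(q)=\min_t\{\Psi(t)+tq\},\qquad \Psi(t)=\max_q\{\Gamma^*(q)-tq\}.$$
Two optimal gain curves are therefore at the same sup norm distance as the corresponding functions $\Psi$. Recall that $\rho\ge1$ in this appendix.

**Lemma 9.** *Suppose the optimal gain curves of $\eta$ and $\eta'$ are within $\gamma$. Let $\epsilon_1\le\epsilon_2<1/2$, and let $M$ be a power of two with $M\epsilon_1>4\epsilon_2+16\gamma$. Then $\Lambda_{\eta'}(\epsilon_1)\lesssim M^{2+\rho}\Lambda_\eta(\epsilon_2)$.*

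*Proof.* Let $w$ attain $\Lambda_{\eta'}(\epsilon_1)$, and put $W=Mw$. If $W>1/2$, both $k_{\eta'}(w,\epsilon_1/w)$ and $w^{\rho-2}$ are $O(M)$. The claim follows, because the term $w=1/2$ gives $\Lambda_\eta(\epsilon_2)\gtrsim\epsilon_2^{-\rho}$.

Otherwise, let $t$ be counted by $k_{\eta'}(w,\epsilon_1/w)$, and let $t'$ be a nearest point of $W\mathbb Z$. We have
$$\int(W-|\eta-t'|)_+\,d\mu=\Psi(t'-W)-2\Psi(t')+\Psi(t'+W),$$
and the same identity holds for $\eta'$. Since $M>4$,
$$W\mu(|\eta-t'|\le W)\ge\Big(\frac W2-w\Big)\frac{\epsilon_1}w-4\gamma\ge\frac{M\epsilon_1}4-4\gamma>\epsilon_2.$$
Thus $k_{\eta'}(w,\epsilon_1/w)\le(M+1)\,k_\eta(W,\epsilon_2/W)$. Finally, $w^{\rho-2}\le MW^{\rho-2}$ and $\epsilon_1^{-\rho}\le M^\rho\epsilon_2^{-\rho}$. ∎

*Proof of Theorem 5.* For class (b), $\mathcal H(k,\tau)\lesssim k\tau^{-\rho}$. As $\rho\ge1$, the quantity $\tau^{1-\rho}k_{\eta'}(w,\tau)$ is nonincreasing in $\tau$. Hence $C_{\eta'}\lesssim\Lambda_{\eta'}$ for every $\eta'$. The upper bound follows from Theorem 1 and Lemma 9, with $\epsilon_1=\epsilon'$, $\epsilon_2=\epsilon$ and $M\asymp\log(1/\epsilon)$.

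For the lower bound, Lemma 9 with $\gamma=0$ shows that it suffices to prove $\mathbb E[T]\gtrsim\Lambda_\eta(A\epsilon)$ for a large constant $A$. Let $w$ attain $\Lambda_\eta(A\epsilon)$. Put $\tau=A\epsilon/w<1$ and $\Delta=w/4$.

**Step 1: a nearby ROC curve.** Among the points counted by $k_\eta(w,\tau)$, choose $t_1,\dots,t_k$ at mutual distance at least $4w$, with $k\ge k_\eta(w,\tau)/4$.

Let $Q$ be the law of $\eta(X)$. For each $j$, remove from $Q$ a sub-measure of mass $\tau$ supported in $[t_j-w,t_j+w]$, and let $m_j$ be its barycentre. Replace it by atoms of mass $\tau/3$ at $m_j-\Delta$, $m_j$ and $m_j+\Delta$. The resulting law $Q'$ is supported in $[1/8,7/8]$ and has the same mean as $Q$.

The $j$-th replacement preserves mass and mean. It therefore changes $\Psi$ only within $5w/4$ of $t_j$, and there by at most $3w\tau$. These ranges are disjoint, so the optimal gain curve moves by at most $3A\epsilon$. We take $c_1=3A$.

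**Step 2: problems sharing this curve.** Take either $\alpha_j=m_j-\Delta$ for all $j$, or $\alpha_j=m_j$ for all $j$. The two choices give disjoint sets $O=\bigcup_j(\alpha_j,\alpha_j+\Delta)$, so we may choose one with $\iota:=Q'(O)\le1/2$.

Fix a smooth $\xi:[0,1]\to[0,2]$ of integral 1 that vanishes on $[0,1/4]$. Take the bumps of Appendix E with $1/h=64\lceil\tau^{-1/\beta}\rceil$, using only the cubes in $\{z_1\le1/4\}$. Then $|b_{\omega,j}|\le\tau/3$ and $\log|\Omega|\gtrsim k\tau^{-\rho}$, and (8) holds with $c_3/4$ in place of $c_3$. Define
$$Q_z^\omega=\xi(z_1)\,Q'|_O+\frac{1-\iota\,\xi(z_1)}{1-\iota}\,Q'|_{O^c}+\sum_jb_{\omega,j}(z)\,(\delta_{\alpha_j+\Delta}-\delta_{\alpha_j}),$$
where $\delta_u$ is the Dirac mass at $u$. This is a probability measure, because where $\xi$ vanishes each perturbed atom has initial mass at least $\tau/3$. Its average over $z$ is $Q'$.

Let
$$\eta_\omega(z,x_d)=\inf\{t\in[1/8,7/8]:Q_z^\omega([0,t])\ge x_d\}.$$
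Then $\eta_\omega(X)$ has law $Q'$. The boundaries of its level sets are the functions $z\mapsto Q_z^\omega([0,t])$ and $z\mapsto Q_z^\omega([0,t))$. Each is an affine function of $\xi(z_1)$ with bounded coefficients, minus at most one $b_{\omega,j}$. Hence $\eta_\omega\in\mathcal S$, and these problems belong to $\mathcal B(\eta,\epsilon)$.

**Step 3: applying Lemma 6.** Two of these posteriors can differ only where $z_1\le1/4$. There $Q_z^\omega(O)=0$, so the two distribution functions differ only on the intervals $[\alpha_j,\alpha_j+\Delta)$, on each of which both are constant. Wherever the posteriors differ, one thus equals some $\alpha_j$ and the other equals $\alpha_j+\Delta$. We may take $\kappa=10\Delta^2$.

At level $t=\alpha_j+\Delta/2$, the two level sets have equal mass. Their symmetric difference has mass $\|b_{\omega,j}-b_{\omega',j}\|_1$, and both posteriors are at distance $\Delta/2$ from $t$ on it. For some $j$ this mass is at least $c\tau$, with $c$ independent of $A$.

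Since $c\tau\Delta/2=cA\epsilon/8$, the problems are pairwise separated when $A$ is large. Lemma 6 gives
$$\max_\omega\mathbb E_\omega[T]\gtrsim k\,\tau^{-\rho}w^{-2}\gtrsim\Lambda_\eta(A\epsilon).\qquad∎$$
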